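# How Many Subgroups Can Be Found? Sharp Rates for Generalized Heterogeneous Functional Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Large cohorts are used to search for subgroups in which a functional covariate, such as a daily activity curve, has different effects on a disease. Theory for this problem keeps the number of subgroups bounded, so it does not say how many subgroups a study can reveal. We answer this question for a Gaussian covariate process and random coefficient functions, with one Gaussian or binary outcome per subject. Suppose that the covariate eigenvalues decay like $j^{-\kappa}$ and the scores of the coefficient functions like $j^{-b}$, and put $a=\kappa+2b$. With $n$ subjects and $K$ unlabeled subgroups, the optimal squared error for the coefficient functions is $(n/K^{a+1})^{-(2b-1)/a}$, up to factors $n^{o(1)}$. Each subgroup is therefore learned as well as a homogeneous population of size $n/K^{a+1}$. The number of subgroups can be determined exactly when $K^{a+1}\le n^{1-\varepsilon}$. When $K^{a+1}\ge n^{1+\varepsilon}$, no method distinguishes $K$ from $K+1$ subgroups, and no method estimates the coefficient functions at a polynomial rate. The optimal exponent is attained in polynomial time when $K^{2a+1}\le n^{1-\varepsilon}$.

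## 1 Introduction

Wearable devices record activity curves for tens of thousands of people, and the effect of activity on disease need not be the same for all of them. Sun, Zhao and Xue (2025) describe this by a generalized functional regression in which subjects fall into subgroups with different coefficient functions. They estimate the subgroups by pre-clustering and pairwise fusion (Ma and Huang, 2017), without fixing their number in advance, and report three and four subgroups for two outcomes in the UK Biobank.

The hope behind such studies is that a larger cohort reveals finer heterogeneity. It is not known how fast this happens. The theory of Sun et al. assumes a bounded number of subgroups, and functional mixture regression (Yao, Fu and Lee, 2011) is analyzed with a fixed number. Optimal rates are available for a homogeneous population (Hall and Horowitz, 2007; Dou, Pollard and Zhou, 2012).

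More is known for vector covariates. Jiang and Guntuboyina (2021) and Li, Zhang and Bing (2026) study nonparametric maximum likelihood for mixtures of regressions. Sedghi, Janzamin and Anandkumar (2016) recover the directions of $K$ linearly independent coefficient vectors from a sample of polynomial size. In the worst case, even Gaussian location mixtures need sample sizes exponential in $K$ (Moitra and Valiant, 2010; see Gassiat and Naulet, 2026, for estimating $K$ itself). Generic components avoid this when the dimension is a power of $K$ (Anderson et al., 2014; Bhaskara et al., 2014; Chen, De and Vijayaraghavan, 2022). These last results are the closest to ours. They give polynomial upper bounds without matching lower bounds, and they do not treat the decaying spectrum of functional data.

Here we determine how the optimal error depends jointly on $n$ and $K$ when the coefficient functions are random elements of the usual smoothness class. There are three findings.

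First, one binary outcome per subject suffices to recover polynomially many subgroups, although their outcome distributions overlap. The threshold is $K=n^{1/(a+1)}$, and it governs both counting the subgroups and estimating their effects.

Second, below this threshold the effective sample size of a subgroup is $n/K^{a+1}$. With known labels it would be $n/K$, so the missing labels cost a factor $K^a$. The lower bounds apply to every procedure, including fusion and pre-clustering.

Third, the optimal exponent is attainable in polynomial time for up to $n^{1/(2a+1)-o(1)}$ subgroups.

Section 2 gives the model and Section 3 constructs the estimator. Section 4 states the theorems, and Section 5 discusses their limits. All proofs are in the Supplementary Materials below.

## 2 Model

Given coefficient functions $\beta_1,\dots,\beta_K\in L^2[0,1]$, we observe independent pairs $(X_i,Y_i)$, $i=1,\dots,n$. Subject $i$ has an unobserved label $\mathcal S(i)$, independent of $X_i$, with $\Pr(\mathcal S(i)=k)=w_k$. The outcome has density $p(y\mid\eta_i)$, where
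$$\eta_i=\alpha+\int_0^1X_i(t)\beta_{\mathcal S(i)}(t)\,dt.\tag{1}$$

We treat the two families developed by Sun et al. In the Gaussian model, $Y_i\sim N(\eta_i,\sigma^2)$ with $\sigma$ known. In the logistic model, $Y_i\in\{0,1\}$ has log odds $\eta_i$. In both cases $Z_i=\mathbf 1\{Y_i>0\}$ has conditional mean $g(\eta_i)$, where $g$ is a normal or logistic distribution function.

Write $X_i=\sum_j\lambda_j^{1/2}\xi_{ij}\varphi_j$ for the Karhunen–Loève expansion, and define
$$\theta_{kj}=\lambda_j^{1/2}\langle\beta_k,\varphi_j\rangle,\qquad \rho_k=|\theta_k|,\qquad \gamma_k=\theta_k/\rho_k.$$
Here $|\cdot|$ is the Euclidean norm of a sequence or array. In subgroup $k$ the linear predictor is $\alpha+\rho_k\langle\gamma_k,\xi_i\rangle$.

Our targets are $K$ and the functions $\beta_k$. The individual labels cannot be recovered in model (1). Since $p(y\mid\eta)>0$, even the Bayes rule with known parameters misclassifies a positive fraction of subjects when $K\ge2$.

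## 3 Methodology

The estimator uses the $Z_i$ and the scores $\xi_{ij}$. It first counts the subgroups and then estimates their coefficient functions, without assigning subjects to groups. Its tuning quantities $R,d,M,\Lambda,C_1,\mathcal A$ are specified in Section 4 and do not depend on $K$. If any step is undefined, the output is the single function $0$.

### 3.1 Subgroup Signatures

Define frequency bands $B_l=\{ld+1,\dots,(l+1)d\}$ for $l\ge1$. Let $\gamma_k^{(l)}$ be the restriction of $\gamma_k$ to $B_l$, and put $v_{kl}=\gamma_k^{(l)}/|\gamma_k^{(l)}|$. We call $v_{k1}\otimes\cdots\otimes v_{kr}$ the *signature* of order $r$ of subgroup $k$.

Let $\mathrm{He}_m$ be the monic Hermite polynomials. For a list of indices in which $j$ occurs $m_j$ times, let $H_i(\text{list})=\prod_j\mathrm{He}_{m_j}(\xi_{ij})$. The moment array of order $r$ and length $J$ is
$$\hat T[m,j,j_1,\dots,j_r]=\frac1n\sum_{i=1}^nZ_i\,H_i(\underbrace{1,\dots,1}_{m},j,j_1,\dots,j_r),$$
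where $0\le m\le M$, $1\le j\le J$ and $j_l\in B_l$.

Put $h_m(\alpha,\rho)=E\{g(\alpha+\rho\xi)\mathrm{He}_m(\xi)\}$ for $\xi\sim N(0,1)$. For Gaussian scores, the mean of $\hat T$ given the coefficient functions is
$$T=\sum_{k=1}^Ks_k\otimes v_{k1}\otimes\cdots\otimes v_{kr},\qquad s_k[m,j]=t_k\,h_{r+m+1}(\alpha,\rho_k)\,\gamma_{k1}^m\gamma_{kj},\tag{2}$$
where $t_k=w_k\prod_{l\le r}|\gamma_k^{(l)}|$. Cross-moments of this type are used by Sedghi et al. (2016). The additional index $m$ protects against zeros of $h_m$ and identifies the scale $\rho_k$.

### 3.2 Counting the Subgroups

Step 1 has two versions. Each returns a number $\hat K$ and unit vectors $\hat v_{kl}$ for $k\le\hat K$ and $l\le R$.

**Step 1, scan version.** Take $r=R$ and $J=1$. For a product $V=v_1\otimes\cdots\otimes v_R$ of unit vectors, let $\hat T(V)\in\mathbb R^{M+1}$ be the contraction of $\hat T$ with $V$. Successively choose $\hat V_k$ to maximize $|\hat T(V)|$ subject to $|\langle V,\hat V_{k'}\rangle|\le1/d$ for all $k'<k$. Stop when no feasible $V$ has $|\hat T(V)|\ge|\hat T(\hat V_1)|/\log n$. Return the number of selected tensors and their factors.

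**Step 1, spectral version.** Take $r=2R+1$ and $J=1$. For $z\in\mathbb R^d$, contract the last band of $\hat T$ with $z$. Arrange the result as a $d^R\times(M+1)d^R$ matrix $\hat T_z$, with rows indexed by the first $R$ bands.

Draw $n^\Lambda$ independent standard normal vectors $z$. Accept a draw if the first singular value of $\hat T_z$ is at least twice the second and at least $1/\log n$ times its maximum over all draws. Among the leading left singular vectors of accepted draws, keep a maximal family whose pairwise inner products are at most $1/2$ in absolute value. Its size is $\hat K$, and $\hat v_{kl}$ is the leading singular vector of its $k$th member, unfolded along band $l$.

Such random contractions appear in Anandkumar, Ge and Janzamin (2014) and Ma, Shi and Steurer (2016). The former paper also refines them by alternating updates.

### 3.3 Estimating the Coefficient Functions

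**Step 2.** Let $r\ge3$ be the least integer with $\hat K\le d^{r-3}$, and let $J=\lceil(n/\hat K^{a+1})^{1/a}\rceil$. Form $\hat T$ with this order and length. Start from $v'_{kl}=\hat v_{kl}$ and perform $\lceil\log n\rceil$ rounds. In each round, do the following for every $l\le r$, using the vectors from the preceding round.

1. Minimize $|\hat T-\sum_kA_k\otimes\bigotimes_{l'\ne l}v'_{kl'}|$ over $(M+1)J\times d$ matrices $A_k$. This is a linear regression.
2. Replace $v'_{kl}$ by the leading right singular vector of the fitted $A_k$. If its angle with $\hat v_{kl}$ exceeds $1/d$, use $\hat v_{kl}$ instead.

Angles are always angles between lines. After the last round, regress $\hat T$ on the tensors $\bigotimes_{l\le r}v'_{kl}$. The coefficients are $(M+1)\times J$ matrices $\hat s_k$.

**Step 3.** Normalize the longest row of $\hat s_k$ to a unit vector $\hat\gamma_k$ with $\hat\gamma_{k1}\ge0$. Put
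$$y_k[m]=\hat s_k[m,1]\big/\max(\hat\gamma_{k1},1/C_1)^{m+1},\qquad \mathbf h=(h_{r+1},\dots,h_{r+M+1}).$$
Minimize $|y_k-t\,\mathbf h(\alpha,\rho)|$ over $t\in\mathbb R$ and over $(\alpha,\rho)$ in a grid of mesh $1/n$ in $\mathcal A$. With $\hat\rho_k$ the fitted value of $\rho$, set
$$\hat\beta_k=\hat\rho_k\sum_{j\le J}\lambda_j^{-1/2}\hat\gamma_{kj}\varphi_j.$$

## 4 Theory

### 4.1 Recovery of the Subgroups

Fix $\kappa>1$, $b>1/2$ and $C_0\ge2$, and put $a=\kappa+2b>2$. We use three conditions.

**(C1)** The scores $\xi_{ij}$ are independent standard normal variables. The pairs $(\lambda_j,\varphi_j)$ are known, and $C_0^{-1}\le j^{\kappa}\lambda_j\le C_0$.

**(C2)** We have $\beta_k=\sum_j(\mu_j+\tau_ju_{kj})\varphi_j$, where the $u_{kj}$ are independent and uniform on $[-1,1]$, and $C_0^{-1}\le j^b\tau_j\le C_0$. Also $|\alpha|\le C_0$, $|\mu_j|\le C_0\mathbf 1\{j\le C_0\}$ and $\mu_1-\tau_1\ge C_0^{-1}$.

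**(C3)** The weights are nonrandom and satisfy $C_0^{-1}\le Kw_k\le C_0$.

Condition (C1) imposes the customary eigenvalue decay. Condition (C2) draws each coefficient function from a hyperrectangle of the kind used by Hall and Horowitz (2007). Its last inequality says that the first principal component acts in the same direction in all subgroups. Condition (C3) extends the balanced subgroup sizes of Sun et al. to growing $K$.

These conditions give a constant $C_1$ such that $\gamma_{k1}\ge1/C_1$ and
$$(\alpha,\rho_k)\in\mathcal A:=[-C_0,C_0]\times[1/C_1,C_1].$$
We take $d=\lfloor n^{1/\{(a+1)R\}}\rfloor$ for the scan version and $d=\lfloor n^{1/\{(2a+1)(R+1)\}}\rfloor$ for the spectral version. The integers $M$ and $\Lambda$ are sufficiently large constants depending on $R,\kappa,b,\sigma,C_0$. The estimator does not use $K$, $\alpha$, $\mu_j$, $\tau_j$ or $w_k$. All probabilities include the draw of the coefficient functions.

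**Theorem 1.** *Assume (C1) to (C3). Let $\varepsilon,\delta>0$, and fix an integer $R>\max(50,8/\varepsilon,5/\delta)$. Consider the event that $\hat K=K$ and, after relabeling,*
$$\frac1K\sum_{k=1}^K\|\hat\beta_k-\beta_k\|_2^2\le n^{\delta}\left(\frac n{K^{a+1}}\right)^{-(2b-1)/a}.$$

*(i) For the scan version, its probability tends to one, uniformly over the weights and over $K$ with $K^{a+1}\le n^{1-\varepsilon}$.*

*(ii) For the spectral version, the same holds over $K$ with $K^{2a+1}\le n^{1-\varepsilon}$, and the whole procedure uses polynomially many operations in $n$.*

Operations here are arithmetic steps, normal draws, singular value decompositions of polynomial size, and evaluations of $h_m$.

For $K=1$ the exponent is that of Hall and Horowitz (2007). For general $K$ their sample size is replaced by $n/K^{a+1}$. To reach this threshold, the scan separates $K$ subgroups using an array with only slightly more than $K$ entries. The spectral version needs about $K^2$ entries, and these lie at higher frequencies, where the signal is weaker.

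### 4.2 Limits on Every Method

The next two theorems show that the rate and the range in Theorem 1(i) have the best possible exponents. Both hold even if $\alpha$, $\mu_j$ and $\tau_j$ are known.

**Theorem 2.** *Assume (C1) to (C3), let $\delta>0$, and put*
$$L=\left\lceil\max\left\{\log n,\ (n^{1+\delta}/K^{a+1})^{1/a}\right\}\right\rceil.$$
*There is $c>0$ such that every estimator that returns a set $\hat{\mathcal B}$ of at most $n$ functions satisfies*
$$\frac1K\sum_{k=1}^K\Pr\left(\min_{\hat\beta\in\hat{\mathcal B}}\|\hat\beta-\beta_k\|_2^2\le cL^{1-2b}\right)\to0.$$
*The convergence is uniform over $K$, the weights and the estimator, which may depend on $K$ and the weights.*

By Markov's inequality, the average squared error is at least $cL^{1-2b}/2$ with probability tending to one. This matches Theorem 1. When $K^{a+1}\ge n^{1+\delta}$, the bound is of order $(\log n)^{1-2b}$. A grid of $n$ functions in the hyperrectangle, chosen without any data, already attains that order.

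**Theorem 3.** *Assume (C1) and (C2), and let $K=K_n$ satisfy $K^{a+1}\ge n^{1+\varepsilon}$ for some $\varepsilon>0$. Every estimator $\hat K$ satisfies*
$$\liminf_{n\to\infty}\ \max_{K'\in\{K,K+1\}}\ \sup_w\ \Pr{}_{K',w}(\hat K\ne K')\ge\frac12,$$
*where the supremum is over weights satisfying (C3) for $K'$ subgroups.*

The exponent has a simple interpretation. Expand the density of one observation in polynomials of the scores of its coefficient function. The $N$th largest term has squared size about $N^{-a}$. Averaging over $K$ independent subgroups divides this by $K$, so about $(n/K)^{1/a}$ terms exceed the noise level $1/n$. Each subgroup's share is $(n/K^{a+1})^{1/a}$ terms, and recovery ends when that share falls below one.

## 5 Discussion

The results quantify what a larger cohort can reveal. For example, $\kappa=2$ corresponds to covariates as rough as Brownian motion, and $b=2$ to coefficient functions as smooth as its integral. Then $a=6$, and the required sample size grows like $K^7$.

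Roughness increases the number of subgroups that can be found. The proof of Theorem 3 uses only an upper bound on $\lambda_j\tau_j^2$. Hence, if only finitely many $\tau_j$ are nonzero, the theorem applies with every $a$, and exact counting requires $K=n^{o(1)}$. It is the infinite dimension of functional data that allows polynomially many subgroups. Also, since our estimator uses only $\mathbf 1\{Y_i>0\}$, a Gaussian outcome has the same exponents as its dichotomized version.

Several limits should be kept in mind. We determine exponents, not logarithmic factors or constants, so the theorems give no numerical verdict on a particular cohort. The large tensor orders were chosen to simplify the proofs, and the procedure is not intended for direct use. We assume a known Gaussian covariate law and labels independent of the covariate. Finally, we do not know whether polynomial-time recovery is possible when $K^{a+1}\ll n\ll K^{2a+1}$.

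## Supplementary Materials

### S1 Preliminaries

Constants $c,C>0$ may depend on the fixed model and tuning constants, but not on $n$, $K$ or $w$. We take $n$ large. "With high probability" means with probability tending to one, uniformly in $K$ and $w$. For matrices, $\|\cdot\|$ is the operator norm. We use three standard results.

* **Bernstein's inequality** (Tropp, 2012). Let $S_i$ be independent centered $d_1\times d_2$ matrices with $\|S_i\|\le B$. Suppose $\sum ES_iS_i^\top$ and $\sum ES_i^\top S_i$ have norm at most $v$. Then $\|\sum S_i\|\le C(\sqrt{vx}+Bx)$ with probability at least $1-(d_1+d_2)e^{-x}$.
* **Wedin's inequality** (Wedin, 1972). If the first two singular values of $A$ differ by $D>0$, the leading singular vectors of $A$ and $A'$ make an angle at most $C\|A-A'\|/D$.
* **Fano's inequality.** Let two random elements have mutual information $I$. An event of probability at most $e^{-L}$ under the product of their marginals has probability at most $(I+\log2)/L$ under their joint law.

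To verify (2), let $\xi$ be a standard normal sequence, $\gamma$ a unit vector and $x$ a finitely supported vector. Then
$$E\{e^{\langle x,\xi\rangle-|x|^2/2}\mid\langle\gamma,\xi\rangle\}=e^{\langle x,\gamma\rangle\langle\gamma,\xi\rangle-\langle x,\gamma\rangle^2/2}.$$
Comparing powers of $x$ gives
$$E\{g(\alpha+\rho\langle\gamma,\xi\rangle)H(j_1,\dots,j_m)\}=h_m(\alpha,\rho)\gamma_{j_1}\cdots\gamma_{j_m}.$$
Averaging over the labels proves (2).

**Lemma 1.** *Fix $r$. For all large $M$ there is $c>0$ such that, for all real $t,t'$ and all $(\alpha,\rho),(\alpha',\rho')\in\mathcal A$,*
$$|t\,\mathbf h(\alpha,\rho)-t'\mathbf h(\alpha',\rho')|\ge c\{|t-t'|+\max(|t|,|t'|)(|\alpha-\alpha'|+|\rho-\rho'|)\}.$$
*In particular, $|\mathbf h|\ge c$ on $\mathcal A$.*

*Proof.* The left side increases with $M$. By symmetry and homogeneity, assume $t=1$ and $|t'|\le1$. Suppose the inequality fails for every $M$ with $c=1/M$, at distinct parameter triples $x_M,x_M'$. Along a subsequence,
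$$x_M\to x=(1,\alpha,\rho),\qquad x'_M\to x'=(t',\alpha',\rho'),\qquad \frac{x_M-x'_M}{|x_M-x'_M|}\to y.$$
Define
$$F(z)=\begin{cases}g(\alpha+\rho z)-t'g(\alpha'+\rho'z),&x\ne x',\\ y_1g(\alpha+\rho z)+(y_2+y_3z)g'(\alpha+\rho z),&x=x'.\end{cases}$$
Each $h_m$ is continuously differentiable. Passing to the limit shows that $F$ is orthogonal to $\mathrm{He}_m$ for every $m>r$. Since $F$ is bounded and continuous, completeness of the Hermite system makes it a polynomial. It vanishes at $-\infty$, so $F=0$.

Letting $z\to\infty$ gives $t'=1$ in the first case and $y_1=0$ in the second. As $g'>0$, we get $x=x'$ in the first case and $y=0$ in the second. Both are contradictions. ∎

Fix $M$ so that Lemma 1 holds for all $r\le2R+1$. In both parts of Theorem 1, the choice of $R$ gives
$$K\le d^{R-7}.\tag{3}$$
For a set $F$ of bands, write $v_k^F=\bigotimes_{l\in F}v_{kl}$, and let $G_F$ be the Gram matrix of $v_1^F,\dots,v_K^F$.

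**Lemma 2.** *Under (3), the following hold with high probability for the bands $l\le2R+1$.*

*(a) For all $k$, $|\gamma_k^{(l)}|\asymp d^{-(a-1)/2}$, and the entries of $v_{kl}$ are at most $Cd^{-1/2}$ in absolute value.*

*(b) For all $k\ne k'$, $|\langle v_{kl},v_{k'l}\rangle|\le d^{-1/3}$.*

*(c) If $\ell\in\{1,7\}$ and $K\le d^{|F|-\ell}$, then $\|G_F-I\|\le d^{-\ell/3}$.*

*Proof.* On these bands $\mu_j=0$ and $\lambda_j\tau_j^2\asymp d^{-a}$. Hoeffding's inequality gives (a), except with probability $CKe^{-cd}$.

Condition on all the $u_{kj}$ apart from their signs on the bands, and assume (a). These signs are independent and uniform. By Hoeffding's inequality, (b) fails with probability at most $CK^2\exp(-cd^{1/3})$.

For (c), expand $\operatorname{tr}(G_F-I)^{2q}$ over closed walks $k_1,\dots,k_{2q}$ whose consecutive vertices are distinct. Fix a walk with $p$ distinct vertices and a band $l$. Expand $\prod_i\langle v_{k_il},v_{k_{i+1}l}\rangle$ over coordinates $j_1,\dots,j_{2q}$. Each term is at most $Cd^{-2q}$ in absolute value.

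A term has nonzero mean only if the bipartite walk $k_1,j_1,k_2,j_2,\dots$ uses every edge an even number of times. Its graph is then connected and has at most $2q$ edges, so at most $2q+1-p$ coordinates are distinct. Also, every coordinate that occurs must occur at least twice, because $k_i\ne k_{i+1}$. The mean of the product is thus at most $Cd^{-\max(q,p-1)}$.

The bands are independent, so
$$E\|G_F-I\|^{2q}\le C\sum_{p\le2q}K^pd^{-|F|\max(q,p-1)}\le CKd^{-\ell q}.$$
Markov's inequality with $q=3R$ proves (c). ∎

For an array of order $r$, put $\Delta=K^{-1}d^{-r(a-1)/2}$. By Lemmas 1 and 2(a), for every length $J$,
$$t_k\asymp\Delta,\qquad|s_k|\asymp\Delta.\tag{4}$$

### S2 Proof of Theorem 1

Lemmas 3 and 4 show that Step 1 has the following property with high probability:
$$\hat K=K\quad\text{and, after relabeling,}\quad\angle(\hat v_{kl},v_{kl})\le Cd^{-5/4}\quad(k\le K,\ l\le R).\tag{5}$$

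When applying Bernstein's inequality to $\hat T$, we multiply the $i$th summand by the indicator that $|\xi_{ij}|\le\log n$ for all $j\le(2R+2)d$. With high probability this changes no summand. By Cauchy–Schwarz, it changes the mean by less than any power of $1/n$.

**Lemma 3.** *Under (3), the scan version satisfies (5) with high probability.*

*Proof.* Put $U_k=v_{k1}\otimes\cdots\otimes v_{kR}$ and $x_k=\langle U_k,V\rangle$, so that $T(V)=\sum_ks_kx_k$.

*Sampling error.* For fixed $V$, a summand of a coordinate of $\hat T(V)$ has second moment at most $(M+1)!$. After truncation it is bounded by $d^{R/2}(\log n)^C$. A product of $1/(2R)$-nets of the $R$ spheres has at most $e^{Cd}$ points and determines the norm of a multilinear form within a factor two. Since $n\ge d^{3R}$, Bernstein's inequality gives
$$\sup_V|\hat T(V)-T(V)|\le C\sqrt{d/n}\le\Delta d^{-6}.$$
The last step uses $\Delta\ge d^{7-(a+1)R/2}\ge d^7/\sqrt n$.

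*Small correlations.* Let $\psi$ clip a real number to $[-d^{-4},d^{-4}]$. Condition as in Lemma 2. Since $J=1$, the $s_k$ are then fixed. The $x_k$ are independent and symmetric, with $Ex_k^2\le Cd^{-R}$.

Thus each coordinate of $\sum_ks_k\psi(x_k)$ is a centered sum with variance at most $C\Delta^2d^{-7}$ and summands at most $C\Delta d^{-4}$. Apply Bernstein's inequality on a product of $d^{-2R}$-nets, which has at most $e^{Cd\log d}$ points. Moving off the net costs at most $CK\Delta d^{-2R}$. With high probability,
$$\sup_V\Big|\sum_ks_k\psi(x_k)\Big|\le C\Delta d^{-3}\log d.$$

*Large correlations.* Let $\mathcal I(V)=\{k:|x_k|>d^{-4}\}$. The inequality of arithmetic and geometric means, Lemma 2(b) and Gershgorin's theorem give
$$\sum_{k\in\mathcal I}|x_k|^{2/R}\le\frac1R\sum_{l=1}^R\sum_{k\in\mathcal I}\langle v_{kl},v_l\rangle^2\le1+|\mathcal I|d^{-1/3}.$$
Each term on the left exceeds $d^{-8/R}\ge d^{-1/6}$. Therefore
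$$|\mathcal I|\le2d^{1/6},\qquad\sum_{k\in\mathcal I}|x_k|^{2/R}\le1+2d^{-1/6}.\tag{6}$$
Combining the three estimates gives, uniformly in $V$,
$$\Big|\hat T(V)-\sum_{k\in\mathcal I(V)}s_kx_k\Big|\le\Delta d^{-5/2}.\tag{7}$$
Since $\mathcal I(U_k)=\{k\}$, we have $|\hat T(U_k)|\ge|s_k|-\Delta d^{-5/2}$. Together with (4), (6) and (7), this shows $|\hat T(\hat V_1)|\asymp\Delta$.

*Induction.* Suppose each tensor selected so far is within $C_2d^{-5/4}$ of some $\pm U_k$, with distinct indices $k$. Call these indices found. By Lemma 2(b), every unfound $U_k$ is feasible. For feasible $V$, found indices have $|x_k|\le2/d$, so they contribute at most $C\Delta d^{-5/6}$ to the sum in (7). Hence the scan stops if all indices are found, and continues otherwise.

Suppose it continues and selects $\hat V$. Let $s_*$ and $x_*$ be the largest values of $|s_k|$ and $|\langle U_k,\hat V\rangle|$ over unfound indices. By maximality, (6) and (7),
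$$s_*-C\Delta d^{-5/6}\le s_*\,x_*^{1-2/R}(1+2d^{-1/6}).$$
Thus $x_*\ge1-Cd^{-1/6}$. Let $k$ attain $x_*$. By (6), any other $k'\in\mathcal I(\hat V)$ would have $|x_{k'}|\le Cd^{-R/12}<d^{-4}$, which is impossible. So $\mathcal I(\hat V)=\{k\}$.

Comparing $\hat V$ with the feasible tensor $U_k$ in (7) now gives $1-x_*\le Cd^{-5/2}$, where $C$ depends only on the constants in (4). This closes the induction with $C_2=\sqrt{2C}$. Each factor of $\hat V$ has absolute inner product at least $x_*$ with the corresponding $v_{kl}$, which proves (5). ∎

**Lemma 4.** *Under (3), the spectral version satisfies (5) with high probability if $\Lambda$ is large enough.*

*Proof.* Keep the notation $U_k$ from Lemma 3, and let $\Delta$ now refer to order $2R+1$. The mean of $\hat T_z$ is $\sum_k\omega_k(z)U_kW_k^\top$, where
$$\omega_k(z)=|s_k|\langle v_{k,2R+1},z\rangle,\qquad W_k=\frac{s_k}{|s_k|}\otimes\bigotimes_{l=R+1}^{2R}v_{kl}.$$
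By Lemma 2(c), the Gram matrices of $(U_k)$ and $(W_k)$ are within $d^{-7/3}$ of $I$. For the second, we use that entrywise multiplication by a correlation matrix does not increase the operator norm. Polar decomposition gives orthonormal systems $(\tilde U_k)$ and $(\tilde W_k)$ within $d^{-7/3}$ of these systems in operator norm.

If $z$ is a coordinate vector, each truncated summand of $\hat T_z$ has norm at most $d^R(\log n)^C$. Since $Z_i^2\le1$ and the bands are independent, both of its second-moment matrices have norm at most $Cd^R$. Bernstein's inequality bounds the sampling error by $C(d^R\log n/n)^{1/2}$ for all $d$ coordinate vectors.

With high probability, all draws satisfy $\|z\|_\infty\le\log n$ and $\max_k|\omega_k(z)|\le C\Delta\sqrt{\log n}$. Their sampling errors are then at most
$$Cd^{1+R/2}(\log n)^2/\sqrt n\le\Delta d^{-6},$$
because $\Delta\ge d^{7-Ra-(a-1)/2}$ and $\sqrt n\ge d^{(a+1/2)(R+1)}$. Consequently every draw satisfies
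$$\Big\|\hat T_z-\sum_k\omega_k(z)\tilde U_k\tilde W_k^\top\Big\|\le C\Delta d^{-7/3}\sqrt{\log n}.\tag{8}$$

Write $v_k=v_{k,2R+1}$. Call $z$ good for $k$ if $\langle v_k,z\rangle-\Lambda_0\sqrt{\log n}\in[0,1]$ and
$$|\langle v_{k'}-\langle v_{k'},v_k\rangle v_k,\,z\rangle|\le2\sqrt{\log n}\qquad\text{for all }k'\ne k.$$
The two requirements are independent, and together they have probability at least $n^{-\Lambda_0^2}$. For a large constant $\Lambda_0$, (4) and Lemma 2(b) show that a good draw has $|\omega_k|\ge4\max_{k'\ne k}|\omega_{k'}|$ and $|\omega_k|\asymp\Delta\sqrt{\log n}$.

If $\Lambda\ge\Lambda_0^2+1$, every $k$ has a good draw with high probability. By (8), the largest singular value over all draws is then of order $\Delta\sqrt{\log n}$, and every good draw is accepted.

Any accepted draw has a singular value gap of at least $c\Delta/\sqrt{\log n}$. By (8) and Wedin's inequality, its leading left singular vector is within $Cd^{-2}$ of some $\pm U_k$. The retained family therefore contains exactly one vector for each $k$. Applying Wedin's inequality to its unfoldings proves (5). ∎

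We turn to Step 2. Let $r$ and $J$ be its values when $\hat K=K$, and let $\Delta$ refer to this order. Put $\mathcal E=\hat T-T$. Then
$$K\le d^{r-3},\qquad d^r\le Kd^4,\qquad E|\mathcal E|^2\le CJd^r/n.\tag{9}$$
The next lemma is deterministic, so reusing the data causes no difficulty.

**Lemma 5.** *On the events of Lemma 2 and (5), there are signs $\epsilon_k$ with*
$$\sum_k|\hat s_k-\epsilon_ks_k|^2\le C(|\mathcal E|^2+K\Delta^2/n).$$

*Proof.* The initial angles are at most $1/(2d)$. Hence the reset rule keeps every $\angle(v'_{kl},v_{kl})$ below $2/d$, and a reset only reduces this angle.

Changing the signs of the current vectors changes only the signs of the fitted coefficients. We may therefore write $v'_{kl}=v_{kl}+\delta_{kl}$ with $|\delta_{kl}|\le\angle(v'_{kl},v_{kl})$. Put $D^2=\sum_{k,l}\angle(v'_{kl},v_{kl})^2$.

Each regression uses a set $F$ of $r-1$ or $r$ bands. Write $T=\sum_kA_k\otimes v_k^F$, where $|A_k|\asymp\Delta$. Let $W$ and $W'$ be the matrices with columns $v_k^F$ and $\bigotimes_{l\in F}v'_{kl}$. With $\delta_k^S=\bigotimes_{l\in S}\delta_{kl}$,
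$$W'_k-W_k=\sum_{\emptyset\ne S\subseteq F}\delta_k^S\otimes v_k^{F\setminus S}.\tag{10}$$

By Lemma 2(c), $G_F$ and each $G_{F\setminus\{l\}}$ are within $d^{-1/3}$ of $I$. Removing a further band multiplies the norm of a Gram matrix by at most $d$. Indeed, that norm equals the norm of the sum of the outer products, and removing a band takes a partial trace of this sum. Thus, for nonempty $S$ and any arrays $x_k$,
$$\Big|\sum_kx_k\otimes v_k^{F\setminus S}\Big|^2\le2d^{|S|-1}\sum_k|x_k|^2.\tag{11}$$
Taking $x_k$ to be scalar multiples of $\delta_k^S$ shows that $\|W'-W\|\le C/d$. In particular, $W'^\top W'$ has its eigenvalues in $[1/2,2]$.

Put $P=\sum_kA_k\otimes(W'_k-W_k)$. By (11), the part of $P$ indexed by $S$ in (10) has norm at most $Cd^{-(|S|-1)/2}\Delta D$. Hence $|P|\le C\Delta D$, and the parts with $|S|\ge2$ contribute at most $Cd^{-1/2}\Delta D$ to $W^\top P$.

For $S=\{l\}$, the contribution to component $k'$ of $W^\top P$ is
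$$A_{k'}\langle\delta_{k'l},v_{k'l}\rangle+\sum_k(G_{F\setminus\{l\}}-I)_{k'k}\,A_k\langle\delta_{kl},v_{k'l}\rangle.$$
In the first term, $|\langle\delta_{k'l},v_{k'l}\rangle|=|\delta_{k'l}|^2/2\le|\delta_{k'l}|/d$. The second term is the contraction of $\sum_k(G_{F\setminus\{l\}}-I)_{k'k}A_k\otimes\delta_{kl}$ with a unit vector. The Euclidean norm over all $k'$ is therefore at most $Cd^{-1/3}\Delta D$. Adding $(W'-W)^\top P$, we get $|W'^\top P|\le Cd^{-1/3}\Delta D$.

The fitted coefficients satisfy $\hat A-A=(W'^\top W')^{-1}W'^\top(\mathcal E-P)$. Thus
$$\sum_k|\hat A_k-A_k|^2\le Cd^{-2/3}\Delta^2D^2+C|\mathcal E|^2.\tag{12}$$
When $F$ omits band $l$, the matrix $A_k=s_k\otimes v_{kl}$ has rank one. Wedin's inequality gives
$$D_{\rm new}^2\le Cd^{-2/3}D^2+C|\mathcal E|^2/\Delta^2.$$
Initially $D^2\le K$. After $\lceil\log n\rceil$ rounds, $D^2\le K/n+C|\mathcal E|^2/\Delta^2$. Apply (12) to the final regression. ∎

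*Completion of the proof.* Put $\zeta_k=|\hat s_k-\epsilon_ks_k|/\Delta+J^{-(a-1)/2}$, and pad $\hat\gamma_k$ with zeros. We claim that
$$|\hat\gamma_k-\gamma_k|+|\hat\rho_k-\rho_k|\le C\zeta_k.\tag{13}$$
The left side is bounded, so we may assume that $\zeta_k$ is below a small constant.

Every row of $s_k$ is a multiple of $(\gamma_{kj})_{j\le J}$, and the longest has norm at least $c\Delta$. Also $\sum_{j>J}\gamma_{kj}^2\le CJ^{1-a}$. Since $\gamma_{k1}\ge1/C_1$ fixes the sign, $|\hat\gamma_k-\gamma_k|\le C\zeta_k$.

It follows from (2) that $|y_k-\epsilon_kt_k\mathbf h(\alpha,\rho_k)|\le C\Delta\zeta_k$. The fitted vector in Step 3 obeys the same bound, because the grid adds only $C\Delta/n$ and $1/n\le C\zeta_k$. Lemma 1 and (4) now give (13).

Consequently $\|\hat\beta_k-\beta_k\|_2^2\le CJ^\kappa\zeta_k^2+CJ^{1-2b}$. Since $\kappa+1-a=1-2b$ and $1/n\le CJ^{1-a}$, Lemma 5 yields
$$\frac1K\sum_k\|\hat\beta_k-\beta_k\|_2^2\le C\frac{J^\kappa|\mathcal E|^2}{K\Delta^2}+CJ^{1-2b}.$$
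By (9), the first term has expectation at most
$$C\frac{J^{\kappa+1}Kd^{ra}}n\le Cd^{4a}J^{\kappa+1}\frac{K^{a+1}}n\le Cn^{4/R}J^{1-2b}.$$
Markov's inequality and $5/R<\delta$ prove the error bound.

In the spectral version, all arrays, grids and numbers of iterations have polynomial size. This proves Theorem 1. ∎

### S3 Proofs of Theorems 2 and 3

For $u\in[-1,1]^{\mathbb N}$, let $\beta(u)$ be the function in (C2), and put $f_u(x,y)=p(y\mid\alpha+\langle x,\beta(u)\rangle)$. Integrals over $(x,y)$ use the law of $X$ times Lebesgue or counting measure. Both lower bounds rest on the following approximation.

**Lemma 6.** *Fix $a'\in(2,a)$. There is a finite partition of $[-1,1]^{\mathbb N}$ into congruent boxes $Q$, and there are positive functions $\ell_Q$ with $f_u\ge\ell_Q$ for $u\in Q$. In the Hilbert space $\mathcal H_Q$ with norm $\|F\|_Q^2=\int F^2/\ell_Q$, the following hold.*

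*(a) $\sup_{u\in Q}\|f_u\|_Q\le C$.*

*(b) For every $N\ge1$ there is a subspace $V_Q$ of dimension at most $N$ such that, for uniform $u$,*
$$E\{\operatorname{dist}^2(f_u,V_Q)\mid u\in Q\}\le CN^{1-a'}.$$

The proof follows the sparse polynomial approximation method of Cohen, DeVore and Schwab (2010). We use a bounded number of derivatives in each coordinate, as in Bachmayr et al. (2017).

*Proof.* The numbers $a_j=\lambda_j^{1/2}\tau_j\le Cj^{-a/2}$ are summable. Given $\varepsilon_0>0$, subdivide finitely many coordinates so that, on each box, the linear predictor is
$$\eta_Q(x)+\sum_j\tilde a_j\tilde u_j\xi_j,\qquad 0\le\tilde a_j\le a_j,\qquad\sum_j\tilde a_j\le\varepsilon_0,$$
where the $\tilde u_j$ are independent and uniform on $[-1,1]$. Put
$$D=\sum_j\tilde a_j|\xi_j|,\qquad \ell_Q=\min_{|\eta-\eta_Q|\le D}p(y\mid\eta).$$
For $|\eta-\eta_Q|\le D$ and $m\ge0$, we claim that
$$\int\frac{\{\partial_\eta^mp(y\mid\eta)\}^2}{\ell_Q}\,dy\le C^{m+1}(m!)^2e^{C_3D^2},\tag{14}$$
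where $C$ and $C_3$ depend only on $\sigma$.

In the logistic model, $p(1\mid\eta+z)/p(1\mid\eta)=1/\{g(\eta)+(1-g(\eta))e^{-z}\}$. For complex $|z|\le1/2$, the denominator has real part at least $1/2$. Cauchy's estimate gives $|\partial_\eta^mp|\le2^{m+1}m!\,p$, and the same holds for $y=0$. Also $p/\ell_Q\le e^{2D}$. This proves (14).

In the Gaussian model, put $z=(y-\eta)/\sigma$. Then $\partial_\eta^mp=\sigma^{-m}\mathrm{He}_m(z)p$ and $p/\ell_Q\le\exp(2D|z|/\sigma+2D^2/\sigma^2)$. Now (14) follows from Cauchy–Schwarz and the hypercontractive bound $E\,\mathrm{He}_m^4\le9^m(m!)^2$.

By Jensen's inequality, we can fix $\varepsilon_0$ so that $Ee^{2C_3D^2}<\infty$. Taking $m=0$ in (14) proves (a).

Fix an integer $q>a'$. Let $\bar\nu$ be a finitely supported multi-index with entries at most $q$ and sum $m$. Differentiation with respect to $\tilde u$ produces the factor $\prod_j(\tilde a_j\xi_j)^{\bar\nu_j}$. Since $E\prod_j\xi_j^{4\bar\nu_j}\le C^m$, Cauchy–Schwarz and (14) give
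$$\sup_{u\in Q}\|\partial^{\bar\nu}f_u\|_Q\le C^{m+1}m!\prod_ja_j^{\bar\nu_j}.$$

Let $P_i$ be the orthonormal Legendre polynomials for a uniform variable $U$ on $[-1,1]$. For $1\le s\le i$ and smooth $F$, they satisfy the classical identities
$$E\{FP_i\}=\frac{(i-s)!}{(i+s)!}E\{F^{(s)}(1-U^2)^sP_i^{(s)}\},\qquad E\{(1-U^2)^s(P_i^{(s)})^2\}=\frac{(i+s)!}{(i-s)!}.$$
Thus $E\{FP_i\}$ is the integral of $F^{(s)}$ against a kernel of $L^1$ norm at most $i^{-s/2}$.

Let $F_\nu=E\{f_u\prod_jP_{\nu_j}(\tilde u_j)\mid u\in Q\}$. Apply this kernel in each coordinate, with $\bar\nu_j=\min(\nu_j,q)$ derivatives. For $m=\sum_j\bar\nu_j$, Minkowski's inequality gives
$$\|F_\nu\|_Q\le C^{m+1}m!\prod_{j:\nu_j>0}a_j^{\bar\nu_j}\nu_j^{-\bar\nu_j/2}.$$

Put $p_0=2/a'<1$. Both $\sum_ja_j^{p_0}$ and $\sum_ii^{-qp_0/2}$ are finite. Sum first over the $\nu$ that share a given $\bar\nu$. Then use $\prod_j\bar\nu_j!\le q^m$ and the multinomial theorem. This gives
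$$\sum_\nu\|F_\nu\|_Q^{p_0}\le\sum_{m\ge0}C^{m+1}(m!)^{p_0}\frac{(q\sum_ja_j^{p_0})^m}{m!}<\infty.$$
Hence the $i$th largest value of $\|F_\nu\|_Q^2$ is at most $Ci^{-a'}$. Let $V_Q$ be spanned by the $N$ largest coefficients. Parseval's identity proves (b). ∎

**Proof of Theorem 2.** Choose $a'\in(2,a)$ with $1/a'-1/a<\delta/a$, and let $N=\lceil(n/K)^{1/a'}\rceil$. Write $u_k=(u_{kj})_j$, $\mathbf u=(u_1,\dots,u_K)$ and $\mathcal D$ for the data. We bound $I(\mathbf u;\mathcal D)$ by a covering argument in the manner of Yang and Barron (1999).

Let $\mathbf Q$ list the boxes containing $u_1,\dots,u_K$. Its entropy is at most $CK$, and given $\mathbf Q$ the $u_k$ are independent. For each occupied box, put
$$p_Q=\sum_{k:u_k\in Q}w_kf_{u_k},\qquad w_Q=\sum_{k:u_k\in Q}w_k.$$
The density of one observation is $p_{\mathbf u}=\sum_Qp_Q$.

Project $p_Q/w_Q$ onto $V_Q$ and round it to a fixed $1/n$-net of the ball of radius $C$. Let $\mathbf V$ list the rounded points. Its conditional entropy given $\mathbf Q$ is at most $CN\log n$.

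Put $\bar p_Q=E(p_Q\mid\mathbf Q,\mathbf V)$ and $\bar p=\sum_Q\bar p_Q$. Then $\bar p$ is a density and $\bar p_Q\ge w_Q\ell_Q$. By Cauchy–Schwarz,
$$\mathrm{KL}(p_{\mathbf u}\|\bar p)\le\int\frac{(p_{\mathbf u}-\bar p)^2}{\bar p}\le\sum_Q\frac{\|p_Q-\bar p_Q\|_Q^2}{w_Q}.$$

A conditional mean minimizes mean squared error. Compare $\bar p_Q$ with the predictor that uses $w_Q$ times the rounded point on $V_Q$, and the mean of $p_Q$ given $\mathbf Q$ on $V_Q^\perp$. Conditional independence, Lemma 6(b) and (C3) give
$$E\{\|p_Q-\bar p_Q\|_Q^2\mid\mathbf Q\}\le\frac{w_Q^2}{n^2}+CN^{1-a'}\sum_{k:u_k\in Q}w_k^2\le w_Q\Big(\frac1{n^2}+\frac{CN^{1-a'}}K\Big).$$
By the chain rule and the variational bound for mutual information,
$$I(\mathbf u;\mathcal D)\le CK+CN\log n+nE\,\mathrm{KL}(p_{\mathbf u}\|\bar p)\le CK+CN\log n.$$

The $u_k$ are independent, so $\sum_kI(u_k;\mathcal D)\le I(\mathbf u;\mathcal D)$. Therefore
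$$\frac1K\sum_kI(u_k;\mathcal D)\le C+\frac{C\log n}K+C\Big(\frac n{K^{a+1}}\Big)^{1/a}n^{1/a'-1/a}\log n=o(L).\tag{15}$$
For the middle term, note that either $K\ge n^{1/(a+1)}$ or $L\ge n^{\delta/a}$.

For a fixed function $f$, the event $\|\beta_k-f\|_2^2\le cL^{1-2b}$ confines $(u_{k1},\dots,u_{kL})$ to a Euclidean ball of radius $C_0\sqrt{cL}$. That ball has volume at most $(2\pi eC_0^2c)^{L/2}$, which is at most $e^{-2L}$ for small $c$.

If $\hat{\mathcal B}$ were independent of $u_k$, the event in the theorem would thus have probability at most $ne^{-2L}\le e^{-L}$. By Fano's inequality, its actual probability is at most $\{I(u_k;\mathcal D)+\log2\}/L$. Average over $k$ and apply (15). ∎

**Proof of Theorem 3.** We show that one subgroup can be removed if the others are slightly reweighted. The ridge calculation is related to the one used for random quadrature by Bach (2017).

Choose $a'\in(2,a)$ with $a'+1>(a+1)/(1+\varepsilon)$. Put $N=\lceil K/\log K\rceil$ and $\chi=K^2/n$. Then $N/K\to0$ and $N^{1-a'}/\chi\to0$.

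Draw $u_1,\dots,u_{K+1}$. In $\mathcal H=\bigoplus_Q\mathcal H_Q$, let $\Psi_k$ equal $f_{u_k}$ in the component containing $u_k$, and zero in the others. Let $\Gamma$ be the Gram matrix of the $\Psi_k$, and put $V=\bigoplus_QV_Q$. Let $x\in\mathbb R^K$ attain
$$\varrho=\min_x\Big\{\Big\|\Psi_{K+1}-\sum_{k\le K}x_k\Psi_k\Big\|_{\mathcal H}^2+\chi|x|^2\Big\}.$$

By the Schur complement formula, the last diagonal entry of $\Gamma(\Gamma+\chi I)^{-1}$ is $\varrho/(\varrho+\chi)$. This matrix has the same trace as $B(B+\chi I)^{-1}$, where $B=\sum_k\Psi_k\otimes\Psi_k$. The latter operator is bounded above by both $I$ and $B/\chi$. Splitting the trace over $V$ and $V^\perp$ bounds it by
$$\dim V+\chi^{-1}\sum_k\operatorname{dist}^2(\Psi_k,V).$$
Exchangeability and Lemma 6 now give
$$E\frac\varrho{\varrho+\chi}\le\frac{CN}K+\frac{CN^{1-a'}}\chi\to0.$$
Writing $\Xi=\Psi_{K+1}-\sum_{k\le K}x_k\Psi_k$, we conclude that
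$$|x|\to0,\qquad n\|\Xi\|_{\mathcal H}^2/K^2\to0\qquad\text{in probability}.\tag{16}$$

Independently of the $u_k$, draw independent variables $\omega_1,\dots,\omega_{K+1}$ with density $2\sin^2(\pi\omega)$ on $[1,2]$. For $K'\in\{K,K+1\}$, let $\mathbb P_{K'}$ be the marginal law of the data with $K'$ subgroups and weights proportional to $\omega_1,\dots,\omega_{K'}$. These weights satisfy (C3). It suffices to show that $\mathbb P_K$ and $\mathbb P_{K+1}$ have total variation distance $o(1)$.

Put $\omega'_k=\omega_k+\omega_{K+1}x_k$ for $k\le K$. The square root of the density of $\omega_k$ is Lipschitz on $\mathbb R$ and compactly supported. Given the $u_k$ and $\omega_{K+1}$, the laws of $(\omega'_k)_{k\le K}$ and $(\omega_k)_{k\le K}$ therefore have squared Hellinger distance at most $C|x|^2$.

By (16), the laws of $(u_k,\omega'_k)_{k\le K}$ and $(u_k,\omega_k)_{k\le K}$ differ by $o(1)$ in total variation. In particular, $\omega'\in[1,2]^K$ with probability tending to one. Generate data from $K$ subgroups with weights proportional to $\omega'$ on this event, and with equal weights otherwise. Their law $\mathbb P'$ is within $o(1)$ of $\mathbb P_K$.

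It remains to compare $\mathbb P'$ with $\mathbb P_{K+1}$. Put
$$F=\sum_{k\le K+1}\omega_kf_{u_k},\qquad F'=\sum_{k\le K}\omega'_kf_{u_k},$$
so that $F-F'=\omega_{K+1}\sum_Q\Xi_Q$. With probability tending to one, $\omega'\in[1,2]^K$ and every box contains at least $cK$ of the $u_k$. Then $F\ge cK\sum_Q\ell_Q$, and Cauchy–Schwarz gives
$$\int(\sqrt F-\sqrt{F'})^2\le\int\frac{(F-F')^2}F\le\frac{C\|\Xi\|_{\mathcal H}^2}K.$$
Since $\int F\ge K$, the normalized densities have squared Hellinger distance at most $C\|\Xi\|_{\mathcal H}^2/K^2$. By (16), the total variation distance between their $n$-fold products tends to zero in probability. Averaging shows that $\mathbb P'$ is within $o(1)$ of $\mathbb P_{K+1}$. ∎
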